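# The Price of Ranking: Listwise Feedback Matches Ratings with Θ(log² k) Extra Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a recommendation system loses by keeping only the order of each user's ratings. In the permutation model of listwise collaborative ranking, a ranking is the ordering of independent exponential ratings. We show that any algorithm that sees the exact ratings of $k$ items per user can be converted into one that sees only a ranking of $k+h$ items per user. Simultaneously for every score matrix with entries in $[-B,B]$, the log loss for predicting new preferences increases by $O(L/h)$, where $L=B\ln^2(2+k/B)$. The probability of misordering a pair increases by $O(\sqrt{L/h})$. The constants are absolute, no structure is imposed on the scores, and the numbers of users and items play no role. We prove matching lower bounds for every $h$ once $k/B$ exceeds a constant. For low rank models with many more than $L$ parameters per user, rankings therefore attain the minimax risk of ratings up to a factor $1+o(1)$, using $1+o(1)$ times as many items. The main tool is an inequality showing that the ranks and order statistics of independent, differently distributed variables are nearly independent.

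## 1. Introduction

We study the statistical cost of the decision on which listwise methods rest, which is to discard the values of a user's ratings and keep their order. This decision protects against users who rate on different scales. We examine it in the least favorable case, where all users share one known scale and a competitor may use their ratings to infinite precision. We first recall what is known about this comparison.

### 1.1. A brief history of rankings versus ratings

Pointwise methods model each rating separately. Listwise methods model the entire observed ranking, usually through the Plackett–Luce permutation probability (Cao et al., 2007; Xia et al., 2008). Wu, Hsieh and Sharpnack (2018) brought this likelihood to collaborative ranking with SQL-Rank. For $n$ users, $m$ items and rank $r$, they bounded its excess risk by $\sqrt{rm/n}\,\ln m$ times a constant that is exponential in the range of the scores. Their analysis represents the rankings as the row-wise ordering of a matrix of exponential variables, a representation that goes back to random utility theory (Yellott, 1977). Our starting point is to ask how much of that matrix can be recovered from its ordering.

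Existing comparisons of the two kinds of feedback treat one model at a time. Hajek, Oh and Xu (2014) obtain a lower bound for rank aggregation by revealing the latent ratings, and match it from rankings up to a logarithmic factor. Their Cramér–Rao calculation at equal scores and their simulations indicate that the gap closes for long lists. Negahban et al. (2018) find the rates for low rank scores, up to a logarithm and factors exponential in the range. Shah et al. (2016) compare ratings with independent pairwise comparisons up to constants. More recently, Goswami (2026) described the Fisher information of a full ranking at arbitrary scores. Chen, Chakraborty and Bhadra (2026) showed that ranking strictly reduces the Fisher information in a model of ordinal ratings.

Rank statistics have an older theory. Hájek (1974) proved that ranks attain the best Bahadur slope in two-sample testing. Ranks also preserve the relevant information in transformation models (Bickel and Ritov, 1997) and in some high-dimensional detection problems (Mao and Wee, 2026). When the scale is known, however, the rank likelihood can be inefficient even for one parameter (Efron, 1977; Oakes, 1977).

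Closest to our information bound are Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). They show that independent observations, once shuffled, are close to an i.i.d. sample from their average distribution. They combine this with a covering argument to bound the information in the unordered sample. That is a statement about the marginal law of the order statistics. We need their law conditional on the ranking, which carries almost all of the signal.

### 1.2. Contributions of this work

These comparisons of ratings and rankings are local, tied to a particular model, or loose by constant or logarithmic factors. We know of none that covers arbitrary algorithms and arbitrary scores. This paper gives such a comparison and shows that it is sharp.

- We bound the dependence between ranks and order statistics for arbitrary smooth densities (Theorem 1).
- We show that the ratings of $k$ items carry at most $O(B\ln^2(2+k/B))$ nats more than their ranking, under every prior, and that this order is attained (Theorem 2 and Corollary 1).
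- We convert every pointwise algorithm into a listwise algorithm that is nearly as accurate on every score matrix (Theorem 3). The conversion allows missing data and also applies to Gaussian ratings.
- We prove that its tradeoff between extra items and accuracy is optimal in the permutation model (Theorem 4). The conversion is not computationally efficient, and we show that no general conversion can be if pseudorandom functions exist (Proposition 1).

## 2. Methodology

### 2.1. Ratings and the permutation probability

An item with score $x$ receives a rating with density $f_x$, and smaller ratings are better. We consider two models.

- In the **permutation model**, $f_x$ is the exponential density with rate $e^x$. Equivalently, minus the logarithm of the rating is $x$ plus standard Gumbel noise.
- In the **Gaussian model**, $f_x$ is the density of $N(-x,1)$.

Given independent ratings $Y_1,\dots,Y_k$ with scores $x_1,\dots,x_k$, let $\Pi$ list the indices by increasing rating, and let $Z=(Y_{\Pi_1},\dots,Y_{\Pi_k})$. The pair $(\Pi,Z)$ is equivalent to $Y$. In the first model,
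$$
\mathbb P(\Pi=\pi)=\prod_{j=1}^k\frac{e^{x_{\pi_j}}}{\sum_{l\ge j}e^{x_{\pi_l}}}
$$
(Wu et al., 2018, Theorem 1). Their general link $\phi$ is covered by taking $\ln\phi(X_{ij})$ as the score.

Throughout, $k\ge2$ and $B\ge1$. We write $D$ for KL divergence and $\mathsf I$ for mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant. Define
$$
L=L(k,B)=\begin{cases}B\ln^2(2+k/B)&\text{in the permutation model},\\ B\ln^2k&\text{in the Gaussian model}.\end{cases}
$$

### 2.2. Pointwise and listwise algorithms

Fix a score matrix $X\in[-B,B]^{n\times m}$. User $i$ meets a sequence of items $J_{i1},\dots,J_{i,k+h+q}$. We assume only that the law of the array $J$ is unchanged when the entries of any one row are permuted. Sampling may thus be with or without replacement, may be nonuniform, and may depend on $X$. Given $J$, the ratings $Y_{it}$ are independent with scores $X_{i,J_{it}}$.

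The last $q$ positions in row $i$ form the test list $S_i^*$. The ordering of their ratings is $\sigma_i^*$.

- A **pointwise algorithm** sees the items and exact ratings in the first $k$ positions of every row. This includes algorithms that first round the ratings to stars or likes.
- A **listwise algorithm** sees the items in the first $k+h$ positions of every row, and only the ordering of their ratings within each row.

Either kind of algorithm returns a predictor $\mathcal A(i,S)$, whose risk is
$$
R_X(\mathcal A)=\frac1n\sum_{i=1}^n\mathbb E\,\ell\big(\mathcal A(i,S_i^*),\sigma_i^*\big).
$$
Under the **log loss**, a prediction is a distribution $p$ on orderings and $\ell(p,\sigma)=-\ln p(\sigma)$. A **bounded loss** is any $\ell$ with values in $[0,1]$. Examples are the normalized Kendall distance, and one minus precision or NDCG when relevance is determined by rank in the test list. For $q=2$, the **misordering loss** is the indicator of predicting the wrong order. The target has to be ordinal, because rankings do not identify additive shifts of a user's scores.

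### 2.3. Converting a pointwise algorithm

The listwise algorithm knows $\Pi$ but not $Z$. It draws substitutes for $Z$ from a fixed distribution $Q_k$, constructed in Theorem 2, and runs the pointwise algorithm on them. It then uses the $h$ extra items to decide which substitutes to trust. This last step is the standard combination of exponential weights and averaging over time (Catoni, 2004; Cesa-Bianchi and Lugosi, 2006).

> **Algorithm 1: Listwise conversion**
>
> **Input:** a pointwise algorithm $\mathcal A$, listwise data with $h$ a positive multiple of $q$, and $\eta>0$.
>
> 1. Let $\Pi_i$ be user $i$'s ranking restricted to the first $k$ positions.
> 2. Cut each user's next $h$ positions into blocks of length $q$. List all $T=nh/q$ blocks in a fixed order. Block $t$ has user $i_t$, items $S_t$ and observed ordering $\sigma_t$.
> 3. For increasing vectors $z=(z_1,\dots,z_n)$, give rating $z_{il}$ to the item in place $l$ of $\Pi_i$. Let $\mathcal A_z$ be the output of $\mathcal A$ on these ratings, and set $\ell_t(z)=\ell(\mathcal A_z(i_t,S_t),\sigma_t)$.
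> 4. Define probability measures $W_t(dz)\propto\exp\big(-\eta\sum_{t'<t}\ell_{t'}(z)\big)\,Q_k^{\otimes n}(dz)$.
> 5. On a query $(i,S)$, choose $t$ uniformly among the blocks of user $i$. For the log loss, return $\int\mathcal A_z(i,S)\,W_t(dz)$. For a bounded loss, draw $z\sim W_t$ and return $\mathcal A_z(i,S)$.

## 3. Theory

We first show that the sorted ratings can be simulated without knowing the scores. We then derive the guarantees for Algorithm 1 and show that they cannot be improved. All proofs are in the Supplement.

### 3.1. Reversing the generative mechanism

Let $Y_1,\dots,Y_k$ be independent. Suppose their densities $f_1,\dots,f_k$ are supported on a common closed interval, possibly unbounded, and are positive and continuously differentiable there. Put $g=k^{-1}\sum_jf_j$. Let $Q_g$ be the law of the order statistics of $k$ i.i.d. draws from $g$, and define
$$
\Delta=D\big(P_{\Pi,Z}\,\|\,P_\Pi\otimes Q_g\big)=\mathsf I(\Pi;Z)+D(P_Z\|Q_g).
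$$
It is classical that $\Delta=0$ when the densities coincide. We measure their disagreement by
$$
\rho^2(y)=\sum_{j=1}^k\frac{f_j(y)}{k\,g(y)}\Big(\frac{d}{dy}\ln\frac{f_j(y)}{g(y)}\Big)^2 .
$$
For an interval $I$, let $\mu_I=k\int_Ig$. Let $g_I$ and $G_I$ be the density and distribution function of $g$ conditioned on $I$. For compact $I$, set
$$
F(I)=\int_I\frac{G_I(1-G_I)}{g_I}\,\rho^2\,dy,
$$
and set $F(I)=\infty$ for unbounded $I$. The same weight occurs in the $J_2$ functional of Bobkov and Ledoux (2019).

**Theorem 1.** *For every subdivision of the support into $K$ closed intervals of positive length,*
$$
\Delta\le K-1+\ln\binom{k+K-1}{K-1}+\sum_I\min\{4F(I),\ \mu_I\ln k\}.
$$

On a compact support, the choice $K=1$ gives $\Delta\le4F(I)$. This is an average over the items, so it does not grow with their number. Using several intervals handles tails and gaps between scores, and it makes the next bound linear in $B$.

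**Theorem 2.** *In each of the two models there is a distribution $Q_k$, depending only on $k$, such that for all $B\ge1$ and $x\in[-B,B]^k$,*
$$
D\big(P_{\Pi,Z}\,\|\,P_\Pi\otimes Q_k\big)\le C\,L(k,B).
$$

Theorem 1 says that the ranking hides little besides $g$, the user's overall distribution of ratings. Theorem 2 adds the cost of describing $g$.

**Corollary 1.** *Suppose that each user rates $k$ items. For every joint law of $X\in[-B,B]^{n\times m}$ and the items $J$,*
$$
0\le\mathsf I(X;Y\mid J)-\mathsf I(X;\Pi\mid J)\le CnL .
$$
*In the permutation model with $m\ge k\ge C_0B$, some law makes the difference at least $cnL$.*

In the permutation model, the information lost per rating therefore tends to zero whenever $B=o(k)$. This holds for a single user, and however many parameters the scores have.

### 3.2. Statistical guarantees

**Theorem 3.** *Consider either model. Let $\mathcal A$ be any pointwise algorithm and let $\mathcal A'$ be its conversion by Algorithm 1. For every $X\in[-B,B]^{n\times m}$ and every sampling law allowed in Section 2.2,*
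$$
R_X(\mathcal A')\le R_X(\mathcal A)+C\,\frac{qL}{h}
$$
*under the log loss, with $\eta=1$. Under any bounded loss, with $\eta=\sqrt{qL/h}$,*
$$
R_X(\mathcal A')\le R_X(\mathcal A)+C\sqrt{\frac{qL}{h}} .
$$

The guarantee holds at each $X$. Any structure that $\mathcal A$ exploits, whether low rank, item features or a neural parametrization, is inherited by $\mathcal A'$. Under the log loss, the conversion does not need to know $B$.

Now let items be sampled independently and uniformly. The excess log risk over a predictor that knows $X$ is the average KL divergence between the true and predicted laws of the test ordering. This is the criterion of Wu et al. (2018), applied to test lists. For a class $\mathcal X\subseteq[-B,B]^{n\times m}$, let $\varepsilon_{\rm point}(k)$ and $\varepsilon_{\rm list}(k)$ be its minimax values when each user rates or ranks $k$ items.

**Corollary 2.** *For every class $\mathcal X$ and every positive multiple $h$ of $q$,*
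$$
\varepsilon_{\rm point}(k+h)\le\varepsilon_{\rm list}(k+h)\le\varepsilon_{\rm point}(k)+CqL/h .
$$
*In particular, take the permutation model with $q=2$. Let $\mathcal X$ consist of all matrices in $[-B,B]^{n\times m}$ of rank at most $r$, where $r\ge2$ divides $m$ and $n$ and $r\max(m,n)\le nk$. Then*
$$
\varepsilon_{\rm list}\big(k+2\lceil\delta k\rceil\big)\le(1+C\delta)\,\varepsilon_{\rm point}(k),\qquad \delta=\sqrt{\frac{nL}{r\max(m,n)}} .
$$

Here $\delta\to0$ as soon as the number of parameters per user dominates $L$. Rankings then match ratings in the leading constant, which we do not need to compute.

### 3.3. Lower bounds

**Theorem 4.** *Take the permutation model with $q=2$, $k\ge C_0B$, $h\ge0$ and $m\ge k+h+2$. Let each user's items be sampled uniformly without replacement, independently across users. For all sufficiently large $n$, there is a pointwise algorithm $\mathcal A$ such that every listwise algorithm $\mathcal A'$ satisfies*
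$$
\sup_{X\in[-B,B]^{n\times m}}\big[R_X(\mathcal A')-R_X(\mathcal A)\big]\ge c\min\Big\{1,\frac{L}{h+2}\Big\}
$$
*under the log loss. The same statement holds under the misordering loss with right side $c\min\{1,\sqrt{L/(h+2)}\}$.*

Fix a tolerance $\epsilon$ below a small absolute constant. By Theorems 3 and 4, matching every pointwise algorithm within $\epsilon$ takes $\Theta(L/\epsilon)$ extra items per user under the log loss, and $\Theta(L/\epsilon^2)$ under the misordering loss. For fixed $B$ and $\epsilon$, both numbers are $\Theta(\ln^2k)$.

Algorithm 1 integrates over the substitute ratings of all users, which can be very expensive. In this generality the expense cannot be avoided.

**Proposition 1.** *Assume that pseudorandom functions exist (Goldreich, Goldwasser and Micali, 1986). Take the permutation model with $m=n$, $k=h=2\lceil\ln^2n\rceil$, and sampling as in Theorem 4. There are priors on $[0,3]^{n\times n}$ under which a polynomial-time pointwise algorithm has average misordering risk at most $0.39+o(1)$, while every polynomial-time listwise algorithm has average risk at least $1/2-o(1)$.*

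## 4. Conclusions

In the permutation model, a ranking of $k+\Theta(\ln^2k)$ items is worth the exact ratings of $k$ items, for fixed range and tolerance. The upper bound holds for every algorithm and every score matrix, and no smaller order of extra items suffices in general. The results concern the information in complete rankings of the observed items, without ties. They do not show that SQL-Rank, or any other particular listwise algorithm, extracts all of it. Finding an efficient algorithm that attains Corollary 2 remains open, as does the exact order of the loss in the Gaussian model.

## A. Supplement

### A.1. Proofs for Section 3.1

We use the logarithmic Sobolev inequality on the unit sphere $\mathbb S^d$, $d\ge2$ (Mueller and Weissler, 1982; Bakry, Gentil and Ledoux, 2014, Section 5.7). If $p$ is a positive $C^1$ density with respect to the uniform probability measure, then
$$
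\mathbb E_p\ln p\le\frac1{2d}\,\mathbb E_p\|\nabla\ln p\|^2. \tag{1}
$$
Its image on the simplex is a known inequality for Dirichlet laws (cf. Stannat, 2000). We derive the form that we need.

**Lemma 1.** *Let $U_1,\dots,U_N$ be independent, with positive $C^1$ densities $\tilde f_j$ on $[0,1]$. Define*
$$
V_j=(\ln\tilde f_j)'(U_j)\,\big(\mathbf 1_{[0,U_j]}-U_j\big)\in L^2[0,1].
$$
*Consider the law of the sorted vector given the ordering. Its expected divergence from the law of uniform order statistics is at most $\mathbb E\|\sum_jV_j\|^2/(N+\frac12)$.*

*Proof.* For $\zeta\in\mathbb S^{2N+1}$, put $u_l=\|P_l\zeta\|^2$, where $P_l$ projects onto the first $2l$ coordinates. A uniform $\zeta$ is a normalized Gaussian vector, and the sum of two squared standard Gaussians is exponential. Hence $(u_1,\dots,u_N)$ then has the law of uniform order statistics.

The spherical gradient is $\nabla u_l=2(P_l\zeta-u_l\zeta)$, so
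$$
\langle\nabla u_l,\nabla u_{l'}\rangle=4\big(\min(u_l,u_{l'})-u_lu_{l'}\big)=4\big\langle\mathbf 1_{[0,u_l]}-u_l,\ \mathbf 1_{[0,u_{l'}]}-u_{l'}\big\rangle_{L^2}.
$$
Given the ordering $\pi$, the sorted vector has density $p\propto\prod_l\tilde f_{\pi_l}(u_l)$ relative to uniform order statistics. Regard $p$ as a density on the sphere. The display gives $\|\nabla\ln p\|^2=4\|\sum_jV_j\|^2$. Apply (1) with $d=2N+1$ and average over $\pi$. ∎

*Proof of Theorem 1.* Let $\mathbf N=(N_I)$ count the ratings in each interval, and let $\gamma_I=\mu_I/k$. Under $Q_g$ these counts have the multinomial law $\mathrm{Mult}$ with probabilities $\gamma$. Knowing $(\Pi,\mathbf N)$ is the same as knowing which indices lie in each interval and their ordering there. Given this information, different intervals are independent. The chain rule gives
$$
\Delta=D(P_{\Pi,\mathbf N}\|P_\Pi\otimes\mathrm{Mult})+\sum_I\Delta_I .
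$$
Here $\Delta_I$ is the expected divergence of the sorted ratings in $I$, given their indices and ordering, from the order statistics of $N_I$ draws from $g_I$.

*The counts.* The first term is at most $-\mathbb E\ln\mathrm{Mult}(\mathbf N)$. By the method of types (Cover and Thomas, 2006, Section 11.1),
$$
\mathrm{Mult}(\mathbf N)\ge\binom{k+K-1}{K-1}^{-1}e^{-kD(\mathbf N/k\,\|\,\gamma)} .
$$
Each $N_I$ is a sum of independent indicators with total mean $k\gamma_I$, so $\operatorname{Var}N_I\le k\gamma_I(1-\gamma_I)$. Bounding $D$ by $\chi^2$ gives
$$
\mathbb E\,kD(\mathbf N/k\,\|\,\gamma)\le\sum_I(1-\gamma_I)=K-1.
$$

*The first bound on $\Delta_I$.* Fix $I$, and write $p_j=\mathbb P(Y_j\in I)$ and $\mu=\mu_I=\sum_jp_j$. Let $f_{j,I}$ be $f_j$ conditioned on $I$. Then $f_{j,I}/g_I\le\mu/p_j$. Adding the nonnegative divergence of the ordering within $I$ from the uniform ordering, we get
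$$
\Delta_I\le\sum_jp_jD(f_{j,I}\|g_I)\le\sum_jp_j\ln(\mu/p_j)\le\mu\ln k .
$$

*The second bound on $\Delta_I$.* Let $I$ be compact. Let $U_j$ be the images under $G_I$ of independent draws from the $f_{j,I}$. Their densities satisfy
$$
\tilde f_j(G_I(y))=\frac{f_j(y)}{p_j\,g_I(y)},
$$
so $\sum_jp_j\tilde f_j\equiv\mu$. Define $V_j$ as in Lemma 1. We have $\mathbb EV_j=\int_0^1\tilde f_j'(u)(\mathbf 1_{[0,u]}-u)\,du$ and $\|\mathbf 1_{[0,u]}-u\|^2=u(1-u)$. Using $\sum_jp_j\tilde f_j'=0$ and substituting $u=G_I(y)$, we obtain
$$
\sum_jp_j\,\mathbb EV_j=0,\qquad\sum_jp_j\,\mathbb E\|V_j\|^2=\mu F(I). \tag{2}
$$

Let $b_j\sim\mathrm{Bernoulli}(p_j)$ be independent of each other and of the $U_j$, and let $N=\sum_jb_j$. Apply Lemma 1 conditionally on the set of indices in $I$. Since $1/(N+\frac12)\le2\int_0^1t^Ndt$,
$$
\Delta_I\le2\int_0^1\mathbb E\Big[t^N\Big\|\sum_jb_jV_j\Big\|^2\Big]dt .
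$$
Under the probability law tilted by $t^N$, the $b_j$ remain independent, with means $r_j=tp_j/(1-(1-t)p_j)$. These satisfy $r_j\le p_j$ and $0\le r_j-tp_j\le(1-t)p_j$. By (2) and Cauchy–Schwarz, the tilted second moment is at most
$$
\sum_jr_j\,\mathbb E\|V_j\|^2+\Big\|\sum_j(r_j-tp_j)\,\mathbb EV_j\Big\|^2\le\mu F(I)\big(1+\mu(1-t)^2\big).
$$
Also $\mathbb Et^N\le e^{-\mu(1-t)}$. Substituting $v=1-t$ and using $v^2\le v$ on $[0,1]$,
$$
\Delta_I\le2\mu F(I)\int_0^\infty e^{-\mu v}(1+\mu v)\,dv=4F(I).\qquad∎
$$

**Lemma 2.** *Suppose that on $I=[a,b]$ the $f_j$ are $C^2$ and $(\ln f_j)''\ge-\kappa$, where $0\le\kappa(b-a)^2\le1$. If $\max_I\ln g-\min_I\ln g\le1$, then $F(I)\le17$.*

*Proof.* Differentiating $\ln g$ twice gives
$$
\rho^2=(\ln g)''-\sum_j\frac{f_j}{kg}(\ln f_j)''\le(\ln g)''+\kappa. \tag{3}
$$
Let $w(y)=(y-a)(b-y)/(b-a)$. The assumption on $g$ gives $G_I/g_I\le e(y-a)$ and $1-G_I\le e(b-y)/(b-a)$. Hence $F(I)\le e^2\int_Iw\rho^2$. Two integrations by parts give
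$$
\int_Iw\,(\ln g)''=\ln g(a)+\ln g(b)-\frac2{b-a}\int_I\ln g\le2 .
$$
Moreover $\kappa\int_Iw\le1/6$. Thus $F(I)\le13e^2/6<17$. ∎

**Lemma 3.** *In either model, $\Delta\le CL$ for all $x\in[-B,B]^k$.*

*Proof.* Suppose the support is cut into $K$ intervals, each of which either satisfies Lemma 2 or has $\mu_I\le1/k$. Theorem 1 then gives
$$
\Delta\le CK\ln(2+k/K). \tag{4}
$$

In the permutation model, $\kappa=0$, the density $g$ decreases strictly to zero, and $g(0)\le e^B$. Cut at the points where $\ln g$ has fallen by $1,2,\dots,K-1$, where $K-1=\lceil2B+2\ln k\rceil$. The bounded intervals satisfy Lemma 2. Every rate is at least $e^{-B}$, so the mass of $g$ beyond the last cut $y_*$ is at most $e^Bg(y_*)\le k^{-2}$. Put $s=2+k/B$. Since $\ln k\le B+\ln s$, we have $B\le K\le CB\ln s$. Then (4) gives $\Delta\le CB\ln^2s$.

In the Gaussian model, $\kappa=1$, and (3) gives $(\ln g)''\ge-1$. As $g<1$, for every real $t$ we have
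$$
0\ge\ln g(y+t)\ge\ln g(y)+t(\ln g)'(y)-t^2/2.
$$
Optimizing over $t$ shows that $|(\ln g)'|\le u$, where $u=\sqrt{2\ln(1/g)}$. Since $uu'=-(\ln g)'$, the function $u$ is 1-Lipschitz.

Cover $\{|y|\le B+2\sqrt{\ln k}\}$ by consecutive unit intervals. The two remaining tails have $\mu_I\le1/k$, as does each unit interval on which $g\le k^{-2}$. On every other unit interval, $u\le2\sqrt{\ln k}+1$. Cutting it into $\lceil2\sqrt{\ln k}+1\rceil$ equal parts gives intervals that satisfy Lemma 2. In total $K\le CB\ln k$, and (4) gives $\Delta\le CB\ln^2k$. ∎

**Lemma 4.** *Consider either model, an interval of scores of length $\ln(3/2)$, and $0<\epsilon\le1/2$. There are at most $\exp(C\ln^2(1/\epsilon))$ densities such that every mixture $g$ of the $f_x$ over this interval satisfies $D(g\|\bar g)\le\epsilon$ for one of them, $\bar g$.*

*Proof.* By rescaling or translating the ratings, we may assume that $x\in[0,\ln(3/2)]$. We find a function $w$ with $f_x\ge w$, and an expansion $f_x=\sum_{l\ge0}a_l(x)e_l$, such that
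$$
|a_l(x)|\le1,\qquad\|e_l/\sqrt w\|_2\le C(2/3)^l.
$$

In the permutation model, put $\lambda=e^x\in[1,3/2]$ and take
$$
w=e^{-3y/2},\qquad a_l=\tfrac23\lambda(3-2\lambda)^l,\qquad e_l=\tfrac32e^{-3y/2}\frac{(y/2)^l}{l!}.
$$
Then $\|e_l/\sqrt w\|_2^2=\frac94\,4^{-l}\binom{2l}{l}(2/3)^{2l+1}\le\frac32(2/3)^{2l}$.

In the Gaussian model, let $\varphi$ be the standard normal density and take
$$
w=\varphi(y)e^{-1/8-|y|/2},\qquad a_l=e^{-x^2/2}(-2x)^l,\qquad e_l=\varphi(y)\frac{(y/2)^l}{l!}.
$$
Since $|y|^l/l!\le e^{|y|}$, we have $\|e_l/\sqrt w\|_2\le C2^{-l}$.

A mixture is also at least $w$, and it has the same expansion with averaged coefficients. If the first $l_0$ coefficients of two mixtures agree within $\delta$, then
$$
\sqrt{D(g\|\bar g)}\le\|(g-\bar g)/\sqrt w\|_2\le C\big(\delta+(2/3)^{l_0}\big).
$$
Take $\delta=c\sqrt\epsilon$ and $l_0=\lceil C\ln(1/\epsilon)\rceil$. Partition $[-1,1]^{l_0}$ into at most $(2/\delta+1)^{l_0}$ boxes of side at most $\delta$, and keep one mixture from each occupied box. ∎

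*Proof of Theorem 2.* We mix over a covering, following Yang and Barron (1999). First let $B$ be an integer, and put $s=2+k/B$. Partition $[-B,B]$ into $K'$ intervals of length at most $\ln(3/2)$, where $B\le K'\le6B$. Then $g=\sum_a(k_a/k)g_a$, where $k_a$ counts the scores in interval $a$ and $g_a$ is a mixture over that interval.

Let $\mathcal G_B$ consist of all densities $\sum_a(k_a/k)\bar g_a$, where $(k_a)$ is any count vector and each $\bar g_a$ comes from Lemma 4 with $\epsilon=1/s$. Then
$$
\ln|\mathcal G_B|\le\ln\binom{k+K'-1}{K'-1}+CK'\ln^2s\le CB\ln^2s .
$$
By convexity, some $\bar g\in\mathcal G_B$ has $kD(g\|\bar g)\le k/s\le B$. Define
$$
Q_k=\sum_{B=1}^\infty\frac{2^{-B}}{|\mathcal G_B|}\sum_{\bar g\in\mathcal G_B}Q_{\bar g}.
$$
We have
$$
\mathbb E\ln\frac{dQ_g}{dQ_{\bar g}}(Z)=\sum_j\mathbb E\ln\frac{g(Y_j)}{\bar g(Y_j)}=kD(g\|\bar g).
$$
Keeping only the term $\bar g$ of $Q_k$ and using Lemma 3,
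$$
D(P_{\Pi,Z}\|P_\Pi\otimes Q_k)\le\Delta+kD(g\|\bar g)+\ln|\mathcal G_B|+B\ln2\le CL.
$$
For real $B$, apply this to $\lceil B\rceil$ and note that $L(k,\lceil B\rceil)\le2L(k,B)$. ∎

The next lemma shows that a user's distribution of ratings can carry order $L$ nats.

**Lemma 5.** *Take the permutation model with $k\ge C_0B$. There is a finite family $(\nu_\omega)_{\omega\in\mathcal V}$ of distributions on $[-B,B]$, each giving mass at least $1/4$ to $0$ and to $1$, with the following property. If $\omega$ is uniform on $\mathcal V$ and the $k$ scores are i.i.d. from $\nu_\omega$, then*
$$
\mathsf I_0:=\mathsf I(\omega;Y_1,\dots,Y_k)\ge cL .
$$

*Proof.* Put $s=k/B$, $d=\lfloor(\ln s)/50\rfloor$, $p=2^d$ and $M=\lfloor Bd\rfloor$. We may assume $d\ge4$. In $\{1,\dots,p\}^M$, a Hamming ball of radius $M/2$ has at most $2^Mp^{M/2}$ points. A greedy choice therefore gives a set $\mathcal V$ with pairwise distances at least $M/2$ and
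$$
2^{Md/4}\le|\mathcal V|\le2^{Md}.
$$
With $\delta_x$ denoting a point mass, set
$$
\nu_\omega=\frac{\delta_0+\delta_1}4+\frac1{2Mp}\sum_{a=1}^M\big(\omega_a\,\delta_{a/d}+(p-\omega_a)\,\delta_{-a/d}\big).
$$

Given $\omega$, the variables $-\ln Y_j$ are i.i.d. with density $\nu_\omega*f$, where $f(y)=\exp(-y-e^{-y})$. For $\omega\ne\omega'$, the difference of these densities has the form $u=\sum_{|a|\le M}c_af(\cdot-a/d)$, with
$$
|c_a|\le\frac1{2M},\qquad\sum_ac_a^2\ge\frac1{4Mp^2}.
$$
The Fourier transform of $f$ satisfies $|\hat f(t)|^2=|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. By Plancherel's theorem,
$$
\|u\|_2^2\ge\frac{e^{-\pi^2d}}{2\pi}\int_{-\pi d}^{\pi d}\Big|\sum_ac_ae^{ita/d}\Big|^2dt=d\,e^{-\pi^2d}\sum_ac_a^2\ge\frac{d\,e^{-\pi^2d}}{4Mp^2}.
$$
The density $f$ is unimodal and bounded by one, so $\sum_{a\in\mathbb Z}f(y-a/d)\le d+1$. Hence $\|u\|_\infty\le d/M$. The total variation distance $\tau$ between the two densities therefore satisfies
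$$
\tau=\frac{\|u\|_1}2\ge\frac{\|u\|_2^2}{2\|u\|_\infty}\ge\frac{e^{-\pi^2d}}{8p^2}\ge\frac{s^{-1/4}}8 .
$$

Their Hellinger affinity is at most $\sqrt{1-\tau^2}\le e^{-\tau^2/2}$. By a union bound, maximum likelihood misidentifies $\omega$ with probability at most
$$
|\mathcal V|\,e^{-ks^{-1/2}/128}\le\exp\big(Bd^2\ln2-B\sqrt s/128\big)\le\tfrac12
$$
when $C_0$ is large. Fano's inequality gives $\mathsf I_0\ge\frac12\ln|\mathcal V|-\ln2\ge cBd^2\ge cL$. ∎

*Proof of Corollary 1.* The difference equals $\mathsf I(X;Z\mid\Pi,J)$, which is at most $\mathbb E\,D(P_{Z\mid\Pi,J,X}\|Q_k^{\otimes n})$. The users are independent given $X$ and $J$, so Theorem 2 gives the upper bound.

For the lower bound, let every user rate the first $k$ items, and draw the rows of $X$ independently as in Lemma 5. Given $\omega$, a user's ratings are i.i.d., so the ranking is uniform and $\mathsf I(\omega;\Pi)=0$. For one row $x$, it follows that
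$$
\mathsf I(x;Y\mid\Pi)\ge\mathsf I(\omega;Y\mid\Pi)=\mathsf I_0\ge cL.
$$
Sum over the rows. ∎

### A.2. Proofs for Section 3.2

*Proof of Theorem 3.* If $\mathcal A$ is randomized, draw its seed once and condition on it. We may assume that $R_X(\mathcal A)<\infty$. Call the rule that step 5 builds from $W_t$ *rule $t$*. Let $\hat\ell_t$ be its loss on block $t$, averaged over the draw of $z$ in the bounded case. Put
$$
M_t=\int\exp\Big(-\eta\sum_{t'\le t}\ell_{t'}(z)\Big)\,Q_k^{\otimes n}(dz),\qquad M_0=1 .
$$
For the log loss with $\eta=1$, we have $\hat\ell_t=-\ln(M_t/M_{t-1})$. For a bounded loss, Hoeffding's lemma gives $\hat\ell_t\le-\eta^{-1}\ln(M_t/M_{t-1})+\eta/8$. Let $\beta=0$ in the first case and $\beta=\eta/8$ in the second. Sum over $t$ and apply the Gibbs variational inequality to $-\ln M_T$. For every probability measure $P$ on $z$, this gives
$$
\sum_{t=1}^T\hat\ell_t\le\sum_{t=1}^T\int\ell_t\,dP+\frac{D(P\|Q_k^{\otimes n})}\eta+\beta T. \tag{5}
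$$

Let $Z$ collect the true sorted ratings in the first $k$ positions of each row. Choose $P$ to be the conditional law of $Z$ given $J$ and $(\Pi_i)_{i\le n}$. It is a product over users, so Theorem 2 gives
$$
\mathbb E\,D(P\|Q_k^{\otimes n})\le CnL.
$$
Given $J$, the pair $(\Pi,Z)$ is independent of all the $\sigma_t$. Hence $\mathbb E\int\ell_t\,dP=\mathbb E\,\ell_t(Z)$, and $\mathcal A_Z$ is the output of $\mathcal A$ on the true ratings.

Now exchange block $t$ with the test positions in row $i_t$. This preserves the joint law of the items and ratings. It changes neither $\mathcal A_Z$ nor $W_t$, which depend only on the first $k$ positions and on earlier blocks. Thus $\mathbb E\,\ell_t(Z)$ is the test risk of $\mathcal A$ for user $i_t$, and $\mathbb E\,\hat\ell_t$ is the test risk of rule $t$ for that user. In particular, the variational bound on $-\ln M_T$ has finite expectation, so all the $W_t$ are almost surely well defined.

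Every user has $h/q$ blocks. Taking expectations in (5) and dividing by $T=nh/q$ gives
$$
R_X(\mathcal A')\le R_X(\mathcal A)+\frac{CqL}{\eta h}+\beta .
$$
The stated choices of $\eta$ complete the proof. ∎

*Proof of Corollary 2.* The first inequality holds because ratings determine rankings. The second follows from Theorem 3 after subtracting the risk of the predictor that knows $X$. For the last claim, put $d=r\max(m,n)$. With $h=2\lceil\delta k\rceil$ we have $L/h\le\delta d/(nk)$, so it suffices to prove
$$
\varepsilon_{\rm point}(k)\ge c\,\frac d{nk}.
$$

We use Assouad's argument. Partition the matrix entries into $d$ classes of equal size. If $n\ge m$, a class consists of one user and one of $r$ equal groups of items. Otherwise it consists of one item and one of $r$ equal groups of users. A matrix that is constant on classes has rank at most $r$. Give the classes independent uniform values in $\{0,\tau\}$, where $\tau^2=d/(nk)\le1$.

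Each class is rated $nk/d$ times in expectation, and $D(f_\tau\|f_0)=e^{-\tau}-1+\tau\le\tau^2/2$. By Pinsker's inequality, changing the value of one class changes the law of the training data by at most $1/2$ in total variation.

With probability at least $1/2$, the two test entries lie in different classes. Changing the first class then moves their preference probability by $(1+e^{-\tau})^{-1}-\frac12\ge\tau/5$. Conditionally on such a test pair, any prediction errs by at least $\tau/10$ with probability at least $1/4$. Pinsker's inequality now bounds the average excess risk below by
$$
\tfrac12\cdot\tfrac14\cdot2(\tau/10)^2=\tau^2/400.\qquad∎
$$

### A.3. Proofs for Section 3.3

*Proof of Theorem 4.* We construct a code that can be decoded from ratings but is invisible in rankings, in the spirit of the wire-tap channel (Wyner, 1975b).

We use two standard facts. Consider a memoryless channel with a finite input alphabet, and let $\mathsf I$ be its mutual information under the uniform input. Draw $\lceil e^{nR}\rceil$ words of length $n$ with i.i.d. uniform letters, and transmit a uniformly chosen word. As $n\to\infty$:

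- If $R<\mathsf I$, the expected error probability of maximum likelihood decoding tends to zero. This is Shannon's random coding theorem.
- If $R>\mathsf I$ and the output alphabet is finite, the expected total variation distance between the output law and the output law under i.i.d. uniform letters tends to zero. This is the soft covering lemma (Wyner, 1975a; Han and Verdú, 1993).

*Two channels.* Take $\nu_\omega$ and $\mathsf I_0$ from Lemma 5, and define $\theta>0$ by
$$
\theta^2=\min\Big\{1,\frac{\mathsf I_0}{h+2}\Big\}.
$$
Each user is assigned a letter $(\omega,\xi)\in\mathcal V\times\{\pm1\}^m$. Given the letter, the user's scores are independent, and item $j$ has a score drawn from $\nu_\omega+\xi_j\alpha$, where $\alpha=\frac\theta4(\delta_1-\delta_0)$. This is a probability measure because $\nu_\omega$ gives mass at least $1/4$ to each of $0$ and $1$.

The pointwise channel outputs the first $k$ items and their ratings. The listwise channel outputs all $k+h+2$ items and the ordering of all their ratings. Its output thus includes the test pair and its outcome.

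Let the letter be uniform. The items are distinct, so given $\omega$ and $J$ the pairs $(\xi_{J_t},Y_t)$ are i.i.d. Let $\iota=\mathsf I(\xi_{J_1};Y_1\mid\omega,J)$. By data processing,
$$
\iota\le\max_\omega\chi^2(\nu_\omega\pm\alpha\,\|\,\nu_\omega)\le\theta^2/2 .
$$
The chain rule gives $\mathsf I_{\rm point}=\mathsf I_0+k\iota$. The ordering is uniform given $\omega$ and $J$, so $\mathsf I_{\rm list}\le(k+h+2)\iota$. Consequently,
$$
\mathsf I_{\rm point}-\mathsf I_{\rm list}\ge\mathsf I_0-(h+2)\theta^2/2\ge\mathsf I_0/2>0 .
$$

*The code.* Choose $R$ strictly between $\mathsf I_{\rm list}$ and $\mathsf I_{\rm point}$. For large $n$ there is a codebook with the following three properties.

1. The word is decoded from the pointwise outputs with error probability $o(1)$.
2. The listwise outputs are within $o(1)$ in total variation of uniformly sampled items together with independent uniform orderings.
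3. For a uniform word and a uniform user, the two test items have different signs $\xi$ with probability at least $1/3$.

The first two follow from the facts above. The third follows from the law of large numbers, since the probability is an average of i.i.d. bounded terms with mean $1/2$. Fix this codebook. Draw $X$ by choosing a uniform word and then the scores. We compare average risks under this prior.

*The listwise risk.* Under uniform orderings, the test outcome is a fair coin that is independent of the listwise data and the test items. By property 2, every listwise algorithm has average misordering risk at least $1/2-o(1)$, uniformly over algorithms. The binary entropy of $p$ is at least $2\ln2\cdot\min(p,1-p)$. Applying this to the posterior probability of the test outcome shows that the average log risk is at least $\ln2-o(1)$.

*The pointwise risk.* Let $\psi(t)=(1+e^{-t})^{-1}-\frac12$, which is odd and increasing. The bilinear form
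$$
b(\nu,\nu')=\iint\psi(x-x')\,d\nu(x)\,d\nu'(x')
$$
is antisymmetric. Given the letter, an item with sign $+1$ beats an item with sign $-1$ with probability $\frac12+b(\nu_\omega+\alpha,\nu_\omega-\alpha)$. Keeping only the atoms at $0$ and $1$,
$$
b(\nu_\omega+\alpha,\nu_\omega-\alpha)=2b(\alpha,\nu_\omega)=\frac\theta2\int\big[\psi(1-x')-\psi(-x')\big]d\nu_\omega(x')\ge\frac{\theta\,\psi(1)}4\ge\frac\theta{20}.
$$

Let $\mathcal A$ decode the word. When the test signs agree, it predicts a fair coin. When they differ, it favors the positive item, outright under the misordering loss and with predicted probability $\frac12+\frac\theta{20}$ under the log loss.

Suppose first that $\mathcal A$ is given the true word. On pairs with different signs, its expected misordering loss is at most $\frac12-\frac\theta{20}$. Its expected log loss is at most the binary entropy of $\frac12+\frac\theta{20}$, which is at most $\ln2-\theta^2/200$. Its losses never exceed one, so decoding errors add only $o(1)$. By property 3, its average risks are at most
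$$
\frac12-\frac\theta{60}+o(1)\qquad\text{and}\qquad\ln2-\frac{\theta^2}{600}+o(1),
$$
respectively. The supremum over $X$ is at least the average under the prior. Since $\mathsf I_0\ge cL$, both claims follow. ∎

*Proof of Proposition 1.* We hide a key in the data, a device familiar from computational learning theory (Decatur, Goldreich and Ron, 1999). Let $\Phi_s$ be a pseudorandom function with one output bit and a uniform key $s\in\{0,1\}^n$. Set
$$
X_{ij}=2s_i+\Phi_s(i,j).
$$

For user $i$, average $-\ln Y_{it}$ over $t\le k$ and subtract Euler's constant. Gumbel noise is subexponential, so the result is within $1/2$ of the average of the observed scores with probability at least $1-2e^{-ck}$. Thresholding at $3/2$ therefore recovers every $s_i$ with probability $1-o(1)$, and the key determines $X$. By pseudorandomness, the two test scores differ with probability $1/2+o(1)$. Predicting that the larger score wins has risk
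$$
\frac14+\frac1{2(1+e)}+o(1)\le0.39+o(1).
$$

The law of the rankings does not depend on the shifts $2s_i$. The listwise data and the test outcome can therefore be sampled in polynomial time, with negligible error, from oracle access to $\Phi_s$. If the oracle is a truly random function, the two test scores are i.i.d. and independent of the training data, so every algorithm has risk exactly $1/2$. A polynomial-time listwise algorithm whose risk was bounded away from $1/2$ for infinitely many $n$ would thus distinguish $\Phi_s$ from a random function. ∎
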